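# The Exact Mesh Threshold between Convergence and Blow-Up for the L²-TV Regularized Model of Gaussian Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract**

The L²-TV model for deblurring with a fixed Gaussian kernel on $(-1,1)^d$, $d=1,2$, is discretized by piecewise affine finite elements on a uniform mesh with $n$ cells per direction. We determine how fast the regularization parameters may vanish as $n\to\infty$. Suppose that the exact solution has bounded variation and that the smallest centered cube supporting its gradient is $[-r,r]^d$, with $0<r<1$. Write the sum of the two parameters as $\nu^{-2\nu}$, and let the noise be $O(\nu^{-\nu})$.

If $\limsup\nu/n<\sqrt{1-r^2}$, the discrete minimizers converge weakly in $L^2$, and their $L^1$ error is $O(1/\nu)$ when the two parameters are comparable. If $\liminf\nu/n>\sqrt{1-r^2}$, they grow exponentially along a subsequence, for every such solution and even for exact data. The growth exponent is computed when $\nu/n$ has a limit below one. The lower bound holds for all finite element functions with comparably small residuals. In particular, unregularized least squares diverges for every nonzero smooth solution with compact support.

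**Keywords:** Linear inverse problem, Total variation, Finite element method, Lower bound, Runge phenomenon, Discrete Chebyshev polynomials.

## 1 Introduction

Let $\Omega=(-1,1)^d$ with $d=1,2$, and fix $\eta>0$. This paper concerns the integral equation of the first kind

$$Au(x):=(2\pi\eta^2)^{-d/2}\int_\Omega e^{-\frac{|x-\xi|^2}{2\eta^2}}u(\xi)\,d\xi=g(x). \tag{1.1}$$

The data satisfy $\|g-Au^\dagger\|_{L^2(\Omega)}\le\delta$, where $u^\dagger$ is the exact solution. The L²-TV model of Chavent and Kunisch [4] approximates $u^\dagger$ by minimizing

$$E(u):=\frac12\|Au-g\|_{L^2(\Omega)}^2+\frac\beta2\|u\|_{L^2(\Omega)}^2+\alpha\|Du\|, \tag{1.2}$$

where $\|Du\|$ is the total variation. We divide $\Omega$ into $n^d$ cells of side $h=2/n$. For $d=2$, each square is cut along its diagonal parallel to $(1,1)$. Let $\mathcal S_h$ be the space of continuous piecewise affine functions on this mesh, and let $u_h$ minimize $E$ over $\mathcal S_h$.

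Tian and Yuan [20] compute $u_h$ by an accelerated primal-dual scheme, with (1.1) as their test problem. Their analysis covers general bounded operators. For $d=2$, under a source condition and $\mathrm{Lip}(\gamma,L^2(\Omega))$ regularity of the regularized solution with $0<\gamma\le1$, they bound the error of the iterate $u_h^{N+1}$ by

$$\|u_h^{N+1}-u^\dagger\|_{L^2(\Omega)}^2\le c\Big(\Big(1+\frac{\alpha^2}{h^2}\Big)\frac1{\beta^2N^2}+\frac{\alpha+\beta+\|A\|}{\beta}h^{\frac\gamma{\gamma+1}}+\frac{(\delta+\beta)^2}\beta\Big). \tag{1.3}$$

The middle term ties the mesh to the regularization: it tends to zero only if $h=o(\beta^2)$.

Sufficient couplings of this kind are common. For quadratic regularization, one uses conditions of the type $\|A(I-P_h)\|^2=O(\beta)$, where $P_h$ is the orthogonal projection onto $\mathcal S_h$; see, e.g., [13]. For (1.1) this means $h^4=O(\beta)$. Pöschl, Resmerita and Scherzer [16] give an abstract sufficient condition for nonquadratic penalties, and [6, 8] treat source identification with TV terms.

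It is not evident that any coupling is necessary. On a fixed mesh the problem is well-posed even for $\alpha=\beta=0$. Moreover, Natterer's criterion [12] gives convergence of this unregularized least-squares method for operators of finite smoothing order. Seidman [19] showed that least-squares projection can diverge, using a specially constructed operator and solution. The survey [10] gives abstract convergence criteria and further constructed examples.

We show that a coupling is necessary for (1.1), and we find it with its sharp constant. Define $\nu>1$ by

$$\alpha+\beta=\nu^{-2\nu},\qquad\text{so that}\qquad \nu\sim\frac{\log\frac1{\alpha+\beta}}{2\log\log\frac1{\alpha+\beta}}\quad\text{as }\alpha+\beta\to0. \tag{1.4}$$

Assume that $\delta^2=O(\alpha+\beta)$, that $u^\dagger\in BV(\Omega)$, and that the smallest centered cube supporting $Du^\dagger$ is $[-r,r]^d$ with $0<r<1$. Then the critical mesh is

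$$n=\frac{\nu}{\sqrt{1-r^2}}. \tag{1.5}$$

On meshes finer than this by a fixed factor, $u_h$ converges weakly in $L^2$. If $\beta=O(\alpha)$, it also converges in $L^1$ at the rate $1/\nu$. The powers of $1/\beta$ above can therefore be replaced by a quantity smaller than $\log(1/\beta)$. On meshes coarser by a fixed factor, $u_h$ grows exponentially along a subsequence. This happens for each individual $u^\dagger$, whatever its smoothness.

The mechanism is a dual form of the Runge phenomenon, and several of our tools come from that subject. Coppersmith and Rivlin [5] and Rakhmanov [18] estimated polynomials that are bounded on an equispaced grid. The square root in (1.5) originates in Rakhmanov's work [17, 18]. Such estimates underlie the worst-case stability barriers in [1, 2, 15]. The reduction of Gaussians to weighted polynomials is familiar from radial basis function interpolation [14].

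We add two ingredients. The first is a finite element approximation that matches a maximal range of moments while remaining bounded in $BV$. The second is a lower bound for every fixed compactly supported distribution (Theorem 5.1), which turns worst-case polynomial growth into divergence for each solution.

Section 2 collects the tools, and Section 3 states the results. Convergence is proved in Section 4 and divergence in Section 5. Section 6 evaluates the threshold for the two test solutions of [20], and Section 7 concludes.

## 2 Preliminary

We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ pairing, $\|\cdot\|_p$ for the $L^p(\Omega)$ norm, and $\|v\|_{BV}=\|v\|_1+\|Dv\|$. For real $m\ge0$, $\Pi_m$ denotes the polynomials of total degree at most $m$. We put

$$I_s=[-s,s]^d,\qquad X=\{-1+jh:1\le j\le n-1\},\qquad w(x)=e^{-|x|^2/(2\eta^2)}.$$

For a function of one or two variables, $\|f\|_X$ is the maximum of $|f|$ on $X$ or $X^2$. Constants $C,c>0$ may change between occurrences and never depend on $n$ or $m$.

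Since $d\le2$ and $A1\ne0$, the Sobolev–Poincaré inequality gives

$$\|v\|_2\le C\|v\|_{BV},\qquad \|v\|_2\le C(\|Dv\|+\|Av\|_2). \tag{2.1}$$

### 2.1 The Gaussian Operator

For $\ell\ge2$, the Taylor polynomials $w_\ell^\pm\in\Pi_\ell$ of $w^{\pm1}$ satisfy

$$\|w^{\pm1}-w_\ell^\pm\|_\infty\le C^\ell\ell^{-\ell/2}. \tag{2.2}$$

**Lemma 2.1.** *The operator $A$ is injective, and the following hold for $v\in L^1(\Omega)$.*

*(1) If $m\ge1$ and $v$ is orthogonal to $w\Pi_m$, then $\|Av\|_2\le(C_A/m)^m\|v\|_1$, where $C_A$ depends only on $\eta$ and $d$.*

*(2) For each $\theta\in(0,1)$ there is $c>0$ such that, for all large $m$ and all $P\in\Pi_{\theta m}$,*

$$|(v,P)|\le m^{-cm}\big(m^m\|Av\|_2+\|v\|_1\big)\|P\|_\infty. \tag{2.3}$$

*Proof.* Up to a constant factor, the kernel is $w(x)w(\xi)e^{x\cdot\xi/\eta^2}$. Hence $Av$ is a constant multiple of $wF$, where

$$F(x)=\sum_{\mathbf k\in\mathbb N_0^d}\frac{\mu_{\mathbf k}}{\eta^{2|\mathbf k|}\mathbf k!}x^{\mathbf k},\qquad \mu_{\mathbf k}=(v,w\xi^{\mathbf k}).$$

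If $Av=0$, all the moments $\mu_{\mathbf k}$ vanish, so $v=0$. On $\Omega$, the terms with $|\mathbf k|>m$ contribute at most

$$\|v\|_1\sum_{j>m}\frac{(d/\eta^2)^j}{j!}\le(C/m)^m\|v\|_1.$$

This proves (1).

Expansion in Legendre polynomials shows that the moduli of the monomial coefficients of any $Q\in\Pi_m$ sum to at most $C^m\|Q\|_2$. Apply this to the Taylor polynomial of $F$ to get

$$|\mu_{\mathbf k}|\le C^mm^{|\mathbf k|}\big(\|Av\|_2+m^{-m}\|v\|_1\big),\qquad|\mathbf k|\le m.$$

Take $\ell=(1-\theta)m/2$. The polynomial $w_\ell^-P$ has degree at most $m-\ell$, so the same coefficient bound yields

$$|(v,ww_\ell^-P)|\le C^mm^{-\ell}\big(m^m\|Av\|_2+\|v\|_1\big)\|P\|_\infty.$$

By (2.2), replacing $ww_\ell^-P$ by $P$ costs at most $C^\ell\ell^{-\ell/2}\|v\|_1\|P\|_\infty$. This gives (2.3). □

### 2.2 The Hat Functions

Set $b_1=b_2=1$ if $d=1$. Set $b_1=(1,0)$, $b_2=(0,1)$ and $b_3=(1,1)$ if $d=2$. Define

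$$M_hf(x)=\int_{[-\frac12,\frac12]^{d+1}}f\Big(x+h\sum_lt_lb_l\Big)dt,\qquad \mathcal D=\prod_{l=1}^{d+1}(b_l\cdot\nabla),\qquad B(x)=\prod_{i=1}^d(1-x_i^2)^4.$$

Extend the mesh to $\mathbb R^d$. The hat function $\varphi_z$ at a node $z$ is the box spline with directions $hb_l$; see [3]. That is,

$$\int_{\mathbb R^d}\varphi_zf\,dx=h^dM_hf(z). \tag{2.4}$$

**Lemma 2.2.** *(1) If $P$ is a polynomial and $Q=M_hP$, then*

$$P(x)=\int_{\mathbb R^{d+1}}Q\Big(x+ih\sum_lt_lb_l\Big)\prod_l\sigma(t_l)\,dt,\qquad\sigma(t):=\frac{\pi}{2\cosh^2\pi t}\le2\pi e^{-2\pi|t|}. \tag{2.5}$$

*(2) If $R$ is a polynomial divisible by $B$ and $v\in\mathcal S_h$, then*

$$|(v,\mathcal DR)|\le Ch^{-d-1}\|v\|_1\|R\|_X. \tag{2.6}$$

*Proof.* The operator $M_h$ multiplies $e^{\zeta\cdot x}$ by $\prod_l\frac{\sinh(s_l/2)}{s_l/2}$, where $s_l=h\zeta\cdot b_l$. Since $\int e^{ist}\sigma(t)\,dt=\frac{s/2}{\sinh(s/2)}$, formula (2.5) holds for these exponentials. Differentiating at $\zeta=0$ proves (1).

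For (2), extend $R|_\Omega$ by zero to a $C^3$ function $\tilde R$. By (2.4), $(\varphi_z,\mathcal DR)$ is $h^{-1}$ times a signed sum of the $2^{d+1}$ values $\tilde R(z+\frac h2\sum_l\pm b_l)$. All these points are mesh nodes, and $\tilde R$ vanishes at the nodes outside $X^d$. Now use $\sum_z|v(z)|\le Ch^{-d}\|v\|_1$. □

### 2.3 Polynomials on an Equispaced Grid

We use the following consequence of Rakhmanov's theorem. His grid is $X$ dilated by the factor $n/(n-1)$.

**Theorem 2.1** ([18])**.** *Let $\kappa,s>0$ and $\kappa^2+s^2<1$. For all large $n$, every univariate polynomial $q$ of degree at most $\kappa n$ satisfies $\max_{[-s,s]}|q|\le C\|q\|_X$, with $C=C(\kappa,s)$.*

Let $G\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$, given by $\cosh G(z)=\frac12(|z-1|+|z+1|)$. With $c_t=\sqrt{1-t^2}$, define

$$\Phi(\kappa,z)=\int_0^\kappa G(z/c_t)\,dt,\qquad V(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big]. \tag{2.7}$$

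The function $\Phi$ is continuous on $[0,1]\times\mathbb C$ and satisfies $\Phi(\kappa,z)\le C+\log(1+|z|)$. For real $x$ it is even and nondecreasing in $|x|$. Its integrand is then nondecreasing in $t$, so $\Phi(\cdot,x)$ is superadditive.

**Lemma 2.3.** *For real $x,y$ and $0\le\kappa\le1$:*

*(1) $\Phi(1,x)=V(x)$ if $|x|<1$;*

*(2) $\Phi(\kappa,x+iy)\le\Phi(\kappa,x)+\frac\pi2|y|$;*

*(3) $\Phi(\kappa,x+iy)\le|y|\arcsin\big(\kappa/\sqrt{1-x^2}\big)$ if $\kappa^2+x^2<1$.*

*Proof.* The integral of $\log|z-\cdot|$ against the arcsine distribution on $[-c,c]$ equals $G(z/c)+\log(c/2)$. Integrating this identity with $c=c_t$ gives

$$\Phi(\kappa,z)+\int_0^\kappa\log\frac{c_t}2\,dt=\int_{-1}^1\log|z-\xi|\,\varrho_\kappa(\xi)\,d\xi,\qquad\varrho_\kappa(\xi)=\frac1\pi\arcsin\min\Big\{1,\frac\kappa{\sqrt{1-\xi^2}}\Big\}. \tag{2.8}$$

Part (1) follows from $\varrho_1=\frac12$ and $\int_0^1\log(c_t/2)\,dt=-1$. Part (2) follows from $\varrho_\kappa\le\frac12$ and $\int_{\mathbb R}\log|1+iy/\xi|\,d\xi=\pi|y|$.

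For (3), let $|x|<c$ and write $x+iy=c\cosh(G+i\phi)$. Then $|\cos\phi|\le|x|/c$, so $G\le\sinh G\le|y|/\sqrt{c^2-x^2}$. Put $c=c_t$ and integrate. □

Let $p_0,\dots,p_{n-2}$ be orthonormal for the uniform probability measure on $X$. These are the discrete Chebyshev polynomials. Their Jacobi matrix $J$ has zero diagonal and off-diagonal entries

$$a_k=\frac kn\sqrt{\frac{(n-1)^2-k^2}{4k^2-1}},\qquad1\le k\le n-2;$$

see [7]. Its characteristic polynomial is $\omega_n(z)=\prod_{x\in X}(z-x)$. The next lemma rests on the known zero distribution of such polynomials [11, 17]. We include the short argument.

**Lemma 2.4.** *Fix $\kappa\in(0,1)$.*

*(1) Uniformly in $k\le\kappa n$ and $z\in\mathbb C$, we have $|p_k(z)|\le e^{n\Phi(k/n,z)+o(n)}$.*

*(2) Let $k=\lfloor\kappa n\rfloor$ and $\Psi=\Phi(1,\cdot)-\Phi(\kappa,\cdot)$. There are real polynomials $U_n,W_n$ such that*

$$e^n\omega_n=U_np_k+W_np_{k-1},\qquad|U_n(z)|+|W_n(z)|\le e^{n\Psi(z)+o(n)},$$

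*uniformly on compact subsets of $\mathbb C$.*

*Proof.* Let $J_{k,l}$ be the principal submatrix of $J$ with indices $k,\dots,l-1$, and put $\chi_{k,l}(z)=\det(z-J_{k,l})$. All its zeros lie in $[-1,1]$.

Suppose that $k/n\to\kappa_1$ and $l/n\to\kappa_2$. We have $a_j\to c_t/2$ when $j/n\to t>0$. Counting closed paths therefore gives, for each fixed $j$,

$$\frac1n\operatorname{tr}J_{k,l}^{2j}\to\binom{2j}j\int_{\kappa_1}^{\kappa_2}(c_t/2)^{2j}\,dt,$$

while odd powers have trace zero. These are the moments of $\varrho_{\kappa_2}-\varrho_{\kappa_1}$. Thus the zero counting measures, divided by $n$, converge weakly to this density. Upper semicontinuity of the logarithm and (2.8) give, for $z_n\to z$,

$$\limsup_{n\to\infty}\frac1n\log|\chi_{k,l}(z_n)|\le\Phi(\kappa_2,z)-\Phi(\kappa_1,z)+\int_{\kappa_1}^{\kappa_2}\log\frac{c_t}2\,dt. \tag{2.9}$$

Next, $p_k=\chi_{0,k}/(a_1\cdots a_k)$, and

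$$\frac1n\log(a_1\cdots a_k)=\int_0^{k/n}\log\frac{c_t}2\,dt+o(1)$$

uniformly for $k\le\kappa n$. Applying (2.9) along subsequences proves (1) for $|z|\le2$. The function $\log|p_k|-n\Phi(k/n,\cdot)$ is harmonic outside $[-1,1]$, including at infinity. The maximum principle extends the bound to all $z$.

For (2), expand the determinant as

$$\omega_n=\chi_{0,k}\chi_{k,n-1}-a_k^2\chi_{0,k-1}\chi_{k+1,n-1}.$$

Take $U_n=e^na_1\cdots a_k\,\chi_{k,n-1}$ and $W_n=-e^n(a_1\cdots a_k)a_k\,\chi_{k+1,n-1}$. The bound follows from (2.9) and $\int_0^1\log(c_t/2)\,dt=-1$. □

## 3 The Mesh Threshold

Throughout, $n$ tends to infinity through all integers. We make two assumptions.

**(A1)** The fixed function $u^\dagger\in BV(\Omega)$ is not constant, and $r:=\sup\{|x|_\infty:x\in\operatorname{supp}Du^\dagger\}$ satisfies $0<r<1$.

**(A2)** The parameters $\alpha,\beta\ge0$ and the data $g$ depend on $n$, with $0<\alpha+\beta\to0$, $\|g-Au^\dagger\|_2\le\delta$ and $\delta^2=O(\alpha+\beta)$.

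Assumption (A1) holds for every nonzero $BV$ function with compact support in $\Omega$. Assumption (A2) includes the choice $\alpha=\beta=\delta$ suggested by (1.3), as well as pure TV and pure Tikhonov regularization. Since $A$ is injective, $u_h$ exists and is unique, even for $\alpha=\beta=0$.

Let $\nu$ be given by (1.4), and put $\kappa_*=\sqrt{1-r^2}$. For $\kappa_*<\kappa\le1$,

$$\Phi(\kappa,r)=\int_{\kappa_*}^\kappa\operatorname{arcosh}\frac r{\sqrt{1-t^2}}\,dt>0.$$

**Theorem 3.1** (Convergence)**.** *Assume (A1), (A2) and $\limsup\nu/n<\kappa_*$. Then $u_h\rightharpoonup u^\dagger$ weakly in $L^2(\Omega)$. Moreover:*

*(1) If $\beta=O(\alpha)$, then*

$$\|u_h\|_{BV}\le C,\qquad\|u_h-u^\dagger\|_1\le C/\nu. \tag{3.1}$$

*For $d=1$ we then also have $\|u_h-u^\dagger\|_2^2\le C/\nu$.*

*(2) If $\alpha=O(\beta)$, $\delta^2=o(\beta)$ and $\nu=o(n)$, then $\|u_h-u^\dagger\|_2\to0$ for both $d=1$ and $d=2$.*

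**Theorem 3.2** (Blow-up)**.** *Assume (A1), (A2) and $\liminf\nu/n\ge\kappa$ for some $\kappa\in(\kappa_*,1]$. Then*

$$\limsup_{n\to\infty}\frac1n\log\|u_h\|_2\ge\Phi(\kappa,r). \tag{3.2}$$

*Equality holds if $\nu/n\to\kappa<1$. Under (A1), inequality (3.2) also holds with $\kappa=1$ for unregularized least squares with exact data, that is, for $\alpha=\beta=\delta=0$.*

The lower bound comes from a statement that does not refer to any algorithm.

**Theorem 3.3** (Residual barrier)**.** *Assume (A1) and let $\kappa\in(\kappa_*,1]$. If $v_h\in\mathcal S_h$ satisfies $\|A(v_h-u^\dagger)\|_2\le n^{-\kappa n}$ for all large $n$, then*

$$\limsup_{n\to\infty}\frac1n\log\|v_h\|_1\ge\Phi(\kappa,r).$$

**Remark 3.1.** In general, the upper limit in (3.2) cannot be replaced by a lower limit. If $u^\dagger\in\mathcal S_h$ for infinitely many $n$, then $E(u_h)\le E(u^\dagger)$ bounds $u_h$ along those $n$. For step functions in one dimension the replacement is possible; see Remark 5.1.

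**Remark 3.2.** When $\delta^2=\alpha+\beta$, no method improves the rate (3.1) in the worst case. By counting dimensions, there is a nonzero piecewise affine $v$ on a mesh of size comparable to $1/\nu$ that is supported in $I_r$ and orthogonal to $w\Pi_{2\nu}$. Normalize $\|v\|_{BV}=1$. The inverse estimate gives $\|v\|_1\ge c/\nu$, and Lemma 2.1 gives $\|Av\|_2\le\delta$ for large $\nu$. Hence $g=0$ is admissible for both $v$ and $-v$.

**Remark 3.3.** For $d=1$, every nonconstant solution satisfying the source condition of [20, Theorem 5.1] satisfies (A1). So that condition does not prevent blow-up.

Indeed, the condition says that $u^\dagger=A^*\psi+\lambda z'$ for some $\psi\in L^2(\Omega)$ and $\lambda>0$. Here $z$ is continuous, $|z|\le1$, $z(\pm1)=0$ and $\int z\,dDu^\dagger=\|Du^\dagger\|$. Thus $|z|=1$ on $\operatorname{supp}Du^\dagger$, which gives $r<1$. At an upward jump of $u^\dagger$, the function $z$ would have both a maximum and an upward jump of its derivative, which is impossible. Downward jumps are excluded in the same way, so $r>0$.

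## 4 Convergence Analysis

We compare $u_h$ with a finite element function that has the same weighted moments as $u^\dagger$. By duality, its size is governed by how well the hat functions detect weighted polynomials.

### 4.1 Matching the Moments

Put $[f]_h=\|M_hf\|_X$, and note that $[f]_h\le\|f\|_\infty$.

**Lemma 4.1.** *Let $0<\kappa<1$ and $0<s\le1$. Uniformly in $f\in w\Pi_{\kappa n}$,*

$$\|f\|_{L^\infty(I_s)}\le e^{n\Phi(\kappa,s)+o(n)}[f]_h. \tag{4.1}$$

*If $\kappa^2+s^2<1$, then for large $n$,*

$$\|f\|_{L^\infty(I_s)}\le C[f]_h. \tag{4.2}$$

*Proof.* We first prove both bounds for an unweighted $P\in\Pi_{\kappa n}$. Let $Q=M_hP\in\Pi_{\kappa n}$, and normalize $\|Q\|_X=1$.

*Step 1: the exponential bound.* The coefficients of $Q$ in the tensor products of the $p_k$ have modulus at most one. Lemmas 2.3(2) and 2.4(1), together with superadditivity, give

$$|Q(x+iy)|\le\exp\Big(n\Phi(\kappa,s)+\frac\pi2n|y|_1+o(n)\Big),\qquad x\in I_s,\ y\in\mathbb R^d.$$

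In (2.5) we have $y=h\sum_lt_lb_l$, so $n|y|_1\le4|t|_1$. The integrand is therefore at most $e^{n\Phi(\kappa,s)+o(n)}$. The region $|t|_1\le n^2$ has volume $e^{o(n)}$. On its complement we use $|Q(x+iy)|\le(C(1+|y|_1))^{dn}$, which also follows from Lemma 2.4(1). That region contributes $o(1)$, and (4.1) follows for $P$.

*Step 2: the uniform bound.* Choose $s_1$ with $s<s_1<\sqrt{1-\kappa^2}$, and put $\theta_1=\arcsin(\kappa/\sqrt{1-s_1^2})<\pi/2$. Let $q$ be a univariate complex polynomial of degree at most $\kappa n$ with $\|q\|_X\le1$. Consider the subharmonic function

$$\log|q(x+iy)|-n\theta_1y$$

on the half-strip $|x|<s_1$, $y>0$. By Lemmas 2.3(3) and 2.4(1), it is at most $\varepsilon_nn$, where $\varepsilon_n\downarrow0$ does not depend on $q$. By Theorem 2.1, it is at most a constant $C$ on the base.

It is therefore at most $C+\varepsilon_nnH$, where $H$ is the harmonic measure of the two vertical sides. Reflection across the base shows that $H(x+iy)\le Cy$ for $|x|\le s$. The lower half-strip is treated in the same way. For any fixed $\theta\in(\theta_1,\pi/2)$ and large $n$, we conclude that

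$$|q(x+iy)|\le Ce^{n\theta|y|},\qquad|x|\le s,\ y\in\mathbb R.$$

Applying this in each variable gives $|Q(x+iy)|\le Ce^{n\theta|y|_1}$ for $x\in I_s$. Since $4\theta<2\pi$, the integral (2.5) is bounded. This proves (4.2) for $P$.

*Step 3: the weight.* Let $f=wP$, $\ell=n/\sqrt{\log n}$ and $\tilde P=w_\ell^+P$. For any $\kappa'\in(\kappa,1)$, we have $\tilde P\in\Pi_{\kappa'n}$ when $n$ is large. Step 1 with $s=1$ gives $\|P\|_\infty\le C\|\tilde P\|_\infty\le e^{Cn}[\tilde P]_h$. By (2.2),

$$\|f-\tilde P\|_\infty\le e^{Cn-cn\sqrt{\log n}}[\tilde P]_h=o(1)[\tilde P]_h.$$

In particular, $[\tilde P]_h\le2[f]_h$. Both estimates thus pass from $\tilde P$ to $f$, with $\kappa'$ in place of $\kappa$. Taking $\kappa'$ close to $\kappa$ and using the continuity of $\Phi$ completes the proof. □

**Lemma 4.2.** *Suppose that $y\in L^1(\Omega)$ satisfies $|(y,f)|\le\mu[f]_h$ for all $f\in w\Pi_m$. Then there is $v^1\in\mathcal S_h$ such that $y-v^1$ is orthogonal to $w\Pi_m$ and $\|v^1\|_{BV}\le C\mu/h$.*

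*Proof.* The map $(M_hf(z))_{z\in X^d}\mapsto(y,f)$ is a well-defined functional of norm at most $\mu$ on a subspace of $\ell^\infty(X^d)$. By the Hahn–Banach theorem, it has the form $\sum_zc_zM_hf(z)$ with $\sum_z|c_z|\le\mu$. Take $v^1=h^{-d}\sum_zc_z\varphi_z$, and use (2.4) and $\|\varphi_z\|_{BV}\le Ch^{d-1}$. □

The next lemma inserts this function into the usual comparison of energies, as in [16].

**Lemma 4.3.** *Assume (A1), and fix $s\in(r,1]$. Let $m,\Lambda\ge1$ satisfy $\|f\|_{L^\infty(I_s)}\le\Lambda[f]_h$ on $w\Pi_m$, and put $\rho=\Lambda(C_A/m)^m$. For large $n$ and all $\alpha,\beta,\delta\ge0$,*

$$\|A(u_h-u^\dagger)\|_2^2+\beta\|u_h\|_2^2+\alpha\|Du_h\|\le C\big(\rho^2+\delta^2+\beta\Lambda^2+\alpha\Lambda\big). \tag{4.3}$$

*If also (A2) holds and $\rho^2\le\alpha+\beta\le\Lambda^{-2}$, then $\|u_h\|_2\le C\Lambda$.*

*Proof.* Define $v^0\in\mathcal S_h$ by assigning to each node the mean of $u^\dagger$ over the adjacent elements. The Poincaré inequality on these patches gives $\|v^0\|_{BV}\le C$ and $\|u^\dagger-v^0\|_1\le Ch$. For large $n$, the difference $u^\dagger-v^0$ vanishes outside $I_s$.

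Lemma 4.2 applies to this difference with $\mu=C\Lambda h$. The function $v=v^0+v^1$ satisfies $\|v\|_{BV}\le C\Lambda$, and Lemma 2.1(1) gives $\|A(v-u^\dagger)\|_2\le C\rho$. Now $E(u_h)\le E(v)$ and (2.1) yield (4.3).

Under the additional assumptions, the right side of (4.3) is at most $C(\beta\Lambda^2+\alpha\Lambda)\le C$. Thus $\|Au_h\|_2\le C$. If $\beta\Lambda\ge\alpha$, then (4.3) gives $\|u_h\|_2\le C\Lambda$ directly. Otherwise it gives $\|Du_h\|\le C\Lambda$, and (2.1) applies. □

### 4.2 Proof of Theorem 3.1

Choose $\varepsilon>0$, $\kappa>0$ and $s>r$ such that $\kappa^2+s^2<1$ and $m:=(1+\varepsilon)\nu\le\kappa n$ for large $n$. By (4.2), Lemma 4.3 applies with a constant $\Lambda$ and with $\rho=o(\nu^{-\nu})$. Hence

$$\|u_h\|_2\le C,\qquad\|A(u_h-u^\dagger)\|_2\le C\nu^{-\nu},\qquad\alpha\|Du_h\|\le C(\alpha+\beta). \tag{4.4}$$

Since $A$ is injective, weak convergence follows.

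*Part (1).* By (4.4), $y=u_h-u^\dagger$ is bounded in $BV(\Omega)$. Let $K\in\Pi_{\nu/2}$ be a Jackson kernel on $I_2$, meaning that

$$0\le K\le C\nu^d\ \text{ on }I_2,\qquad\int_{I_2}K\,dx=1,\qquad\int_{I_2}|x|K\,dx\le C/\nu.$$

One may take a normalized product of the polynomials $(T_j(x_i/2)/x_i)^4$. Here $T_j$ is the Chebyshev polynomial of odd degree $j\sim\nu/(10d)$.

The extension of $y$ by zero is bounded in $BV(\mathbb R^d)$. Therefore the function $x\mapsto(y,K(x-\cdot))$ differs from $y$ by at most $C/\nu$ in $L^1(\Omega)$. By (4.4) and (2.3) with $m=\nu$, the same function is bounded on $\Omega$ by $C\nu^{d-c\nu}$. This proves (3.1). For $d=1$, use $\|y\|_2^2\le C\|y\|_1\|y\|_{BV}$.

*Part (2).* Take $m=2\nu$, $\lambda=(n/\nu)^{1/3}\to\infty$ and $\varepsilon=\lambda h\to0$. Extend $u^\dagger$ by its constant boundary values. Let $u_\varepsilon$ be its convolution with an even mollifier of radius $\varepsilon$, and let $v^0$ be the nodal interpolant of $u_\varepsilon$. Since $\|D^2u_\varepsilon\|_1\le C/\varepsilon$,

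$$\|u_\varepsilon-v^0\|_1+h\|\nabla(u_\varepsilon-v^0)\|_1\le Ch/\lambda.$$

Fix $s'\in(r,s)$. For $f\in w\Pi_m$, Taylor's formula and one integration by parts give the first inequality below, and Bernstein's inequality gives the second:

$$|(u^\dagger-u_\varepsilon,f)|\le C\varepsilon^2\|Du^\dagger\|\,\|\nabla f\|_{L^\infty(I_{s'})}\le C\varepsilon^2m\|f\|_{L^\infty(I_s)}.$$

Here $\varepsilon^2m=4h/\lambda$. By (4.2), Lemma 4.2 applies to $u^\dagger-v^0$ with $\mu=Ch/\lambda$. The resulting $v=v^0+v^1$ satisfies $\|v-u_\varepsilon\|_{BV}\to0$ and $\|A(v-u^\dagger)\|_2^2=o(\beta)$. Dividing $E(u_h)\le E(v)$ by $\beta$ gives

$$\tfrac12\|u_h\|_2^2+\tfrac\alpha\beta\|Du_h\|\le\tfrac12\|u^\dagger\|_2^2+\tfrac\alpha\beta\|Du^\dagger\|+o(1).$$

The total variation is weakly lower semicontinuous and $\alpha/\beta$ is bounded. Hence $\limsup\|u_h\|_2\le\|u^\dagger\|_2$, and the weak convergence is strong. □

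## 5 Divergence Analysis

By (2.6), polynomials that are small on the grid produce test functions nearly orthogonal to $\mathcal S_h$. We need such test functions to have exponentially large pairings with the given $u^\dagger$. They oscillate on the scale of the mesh, so the difficulty is to rule out cancellation.

### 5.1 A Lower Bound for a Fixed Distribution

In this subsection, $L$ is a distribution on $\mathbb R$ with $\max\{|x|:x\in\operatorname{supp}L\}=r\in(0,1)$. For every complex neighborhood $\mathcal U$ of $[-r,r]$, Cauchy's estimates give

$$|L(f)|\le C_{\mathcal U}\sup_{\mathcal U}|f|\qquad\text{for }f\text{ holomorphic on }\mathcal U. \tag{5.1}$$

On the strip $|\operatorname{Re}x|<1$, define

$$f_n(x)=e^{nV(x)}\sin\frac{\pi n(1-x)}2.$$

The reflection formula for the Gamma function gives

$$\omega_n(x)=\frac1\pi\Big(\frac2n\Big)^{n-1}\Gamma\Big(\frac{n(1+x)}2\Big)\Gamma\Big(\frac{n(1-x)}2\Big)\sin\frac{\pi n(1-x)}2.$$

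By Stirling's formula,

$$f_n=\lambda_ne^n\omega_n, \tag{5.2}$$

where $\lambda_n$ is holomorphic and tends to $\frac12\sqrt{1-x^2}$ locally uniformly in the strip.

**Lemma 5.1.** *We have $\limsup_{n\to\infty}\frac1n\log|L(f_n)|\ge V(r)$.*

*Proof.* Put $\zeta_\pm(x)=\exp(V(x)\pm i\pi(1-x)/2)$, so that $2if_n=\zeta_+^n-\zeta_-^n$. The maps $\zeta_\pm$ are injective on $(-1,1)$ and have nonzero derivatives there. They send this interval into the open upper and lower half-planes, respectively. Let $\Sigma$ be the union of the two arcs $\zeta_\pm([-r,r])$. The function

$$F(z)=L\Big(\frac1{z-\zeta_+}-\frac1{z-\zeta_-}\Big)$$

is holomorphic outside $\Sigma$. For large $|z|$ it equals $2i\sum_nL(f_n)z^{-n-1}$.

Suppose that the assertion fails. Then this series converges for $|z|>\rho_0$, for some $\rho_0$ with $1<\rho_0<e^{V(r)}$.

The set $\{|z|>\rho_0\}\setminus\Sigma$ is connected. To see this, note that the outward ray from one of its points meets $\Sigma$ only if the point is $\rho e^{\pm i\pi(1-x)/2}$ with $|x|\le r$ and $\rho<e^{V(x)}$. Since $V$ increases with $|x|$, we can then move along the circle until $|x|>r$, and continue radially outward. Consequently, $F$ extends holomorphically to all of $\{|z|>\rho_0\}$.

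Choose $x_0\in\{-r,r\}\cap\operatorname{supp}L$. The kernel

$$\frac1{\zeta_+(t)-\zeta_+(x)}-\frac1{\zeta_+(t)-\zeta_-(x)}-\frac1{\zeta_+'(t)(t-x)}$$

is holomorphic in $(t,x)$ near $\{x_0\}\times[-r,r]$. Thus, for nonreal $t$ near $x_0$, the Cauchy transform $\hat L(t)=L((t-\cdot)^{-1})$ differs from $\zeta_+'(t)F(\zeta_+(t))$ by a function holomorphic near $x_0$.

Since $|\zeta_+(x_0)|>\rho_0$, the function $\hat L$ extends holomorphically across the real axis near $x_0$. The jump relation $\hat L(\cdot-i0)-\hat L(\cdot+i0)=2\pi iL$ shows that $L$ vanishes near $x_0$. This is a contradiction. □

The function $f_n$ corresponds to a polynomial of degree about $n$. We now lower the degree to $\kappa n$.

**Theorem 5.1.** *Let $\sqrt{1-r^2}<\kappa<1$ and $\varepsilon>0$. There are real polynomials $q_n$ of degree at most $\kappa n$ such that $\|q_n\|_X\le1$ and*

$$\limsup_{n\to\infty}\frac1n\log|L(q_n)|\ge\Phi(\kappa,r)-\varepsilon.$$

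*Proof.* Since $\Phi$ is continuous and $\kappa$ is arbitrary, it suffices to do the following for every small $\varepsilon$: find polynomials of degree at most $(\kappa+\varepsilon)n$ that attain the exponent $\Phi(\kappa,r)-C\varepsilon$, with $C$ depending only on $r$.

Use the notation of Lemma 2.4(2). By (5.2) and Lemma 2.3(1),

$$f_n=(\lambda_nU_n)p_k+(\lambda_nW_n)p_{k-1},\qquad\Psi(r)+\Phi(\kappa,r)=V(r). \tag{5.3}$$

For small $t>0$, the ellipse $\mathcal E_t=\{z:|z-r|+|z+r|\le2r\cosh t\}$ lies in the strip $|\operatorname{Re}z|<1$. If $0<c\le r$, convexity gives $|z-c|+|z+c|\le|z-r|+|z+r|$. Hence $G(z/c)\le G(r\cosh t/c)$ on $\mathcal E_t$. This applies to $c=c_\tau$ for all $\tau\in[\kappa,1)$, because $\kappa>\sqrt{1-r^2}$. Therefore

$$\max_{\mathcal E_t}\Psi\le\Psi(r\cosh t)\le\Psi(r)+V(r\cosh t)-V(r)\le\Psi(r)+C_0t^2,$$

where $C_0>0$ depends only on $r$.

Set $t=\varepsilon/(4C_0)$. On $\mathcal E_t$, both $\lambda_nU_n$ and $\lambda_nW_n$ are bounded by

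$$Y_n=\exp\big(n\Psi(r)+n\varepsilon t/4+o(n)\big).$$

Their coefficients with respect to $T_j(x/r)$ are thus at most $2Y_ne^{-jt}$ in modulus. Let $\tilde U_n,\tilde W_n$ be these Chebyshev series truncated at degree $\lfloor\varepsilon n\rfloor$, and put

$$\tilde q_n=\tilde U_np_k+\tilde W_np_{k-1}.$$

We have $|T_j(z/r)|\le e^{jt/2}$ on $\mathcal E_{t/2}$, so the truncation errors there are at most $C_tY_ne^{-n\varepsilon t/2}$. Choose a neighborhood $\mathcal U\subset\mathcal E_{t/2}$ of $[-r,r]$ on which $\Phi(\kappa,z)\le\Phi(\kappa,r)+\varepsilon t/8$. By (5.1), (5.3) and Lemma 2.4(1),

$$|L(f_n-\tilde q_n)|\le\exp\big(nV(r)-n\varepsilon t/8+o(n)\big).$$

Lemma 5.1 now gives $\limsup\frac1n\log|L(\tilde q_n)|\ge V(r)$.

On the grid $X$ we have $|p_k|,|p_{k-1}|\le\sqrt n$ and $|T_j(x/r)|\le(2/r)^j$. Hence $\|\tilde q_n\|_X\le e^{n(\Psi(r)+C\varepsilon)}$ for large $n$. Dividing $\tilde q_n$ by this bound and using (5.3) gives the required polynomials. □

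### 5.2 Proof of Theorem 3.3

The distribution $\mathcal Du^\dagger$ is supported in $I_r$. We first check that its support meets $\partial I_r$. A nonzero differential operator with constant coefficients preserves the convex hull of the support of a compactly supported distribution [9, Theorem 4.3.3]. For $d=1$, apply this to $Du^\dagger$. For $d=2$, apply it to $u^\dagger$ minus its constant value outside $I_r$.

After exchanging the coordinates if necessary, $\operatorname{supp}\mathcal Du^\dagger$ therefore contains a point with $|x_1|=r$. For $j\ge0$, define a distribution in one variable by

$$L_j(q)=\big(u^\dagger,\mathcal D[B(x)q(x_1)x_2^j]\big)=(-1)^{d+1}\big\langle\mathcal Du^\dagger,B(x)q(x_1)x_2^j\big\rangle.$$

The factor $x_2^j$ is omitted when $d=1$. No boundary terms arise, because $B$ vanishes to fourth order on $\partial\Omega$.

Suppose that all the $L_j$ were supported in $[-r',r']$ for some $r'<r$. Since $B>0$ in $\Omega$ and polynomials are dense in the smooth functions, $\mathcal Du^\dagger$ would be supported in $\{|x_1|\le r'\}$, which is false. So we can choose $j$ such that the support radius $r_1\le r$ of $L_j$ is as close to $r$ as we wish.

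Choose $\kappa'$ with $\sqrt{1-r_1^2}<\kappa'<\kappa$. Take $q_n$ from Theorem 5.1 for $L_j$, $\kappa'$ and $\varepsilon$, and put

$$P_n=\mathcal D[B(x)q_n(x_1)x_2^j].$$

This polynomial has degree at most $\kappa'n+O(1)$. Lemma 2.4(1) and Markov's inequality give $\|P_n\|_\infty\le e^{Cn}$.

Apply (2.3) with $m=\kappa n$. By assumption, $m^m\|A(v_h-u^\dagger)\|_2\le1$, so

$$|(v_h-u^\dagger,P_n)|\le o(1)(1+\|v_h\|_1).$$

Combining this with (2.6), we obtain

$$|L_j(q_n)|=|(u^\dagger,P_n)|\le Cn^{d+1}\|v_h\|_1+o(1).$$

For small $\varepsilon$, it follows that $\limsup\frac1n\log\|v_h\|_1\ge\Phi(\kappa',r_1)-\varepsilon$. Let $\varepsilon\to0$, $\kappa'\to\kappa$ and $r_1\to r$. □

### 5.3 Proof of Theorem 3.2

Take $\kappa_*<\kappa'<\kappa''<\kappa$. By (4.1), Lemma 4.3 applies with $m=\kappa''n$, $s=1$ and $\Lambda=e^{Cn}$. For large $n$ it gives

$$\|A(u_h-u^\dagger)\|_2^2\le e^{Cn}\big(m^{-2m}+\alpha+\beta\big)\le n^{-2\kappa'n}.$$

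The same estimate holds for $\alpha=\beta=\delta=0$. Apply Theorem 3.3, use $\|u_h\|_1\le C\|u_h\|_2$, and let $\kappa'\to\kappa$. This proves (3.2) in both cases.

Now suppose that $\nu/n\to\kappa<1$. For small $\varepsilon>0$, take

$$m=(\kappa+\varepsilon)n,\qquad s=r+\varepsilon,\qquad\Lambda=\exp\big(n\Phi(\kappa+\varepsilon,s)+\varepsilon n\big).$$

These choices are admissible in Lemma 4.3 by (4.1). Since $\alpha+\beta=n^{-(2\kappa+o(1))n}$, we have $\rho^2\le\alpha+\beta\le\Lambda^{-2}$ for large $n$. Hence $\|u_h\|_2\le C\Lambda$. Letting $\varepsilon\to0$ proves equality in (3.2). □

**Remark 5.1.** Let $d=1$, and let $u^\dagger$ be a step function with finitely many jumps that satisfies (A1). Then Theorems 3.2 and 3.3 hold with $\liminf$ in place of $\limsup$.

To see this, let $x_0$ be a jump with $|x_0|=r$. Hermite interpolation gives fixed polynomials $\pi_0,\pi_1$ with $L_0(\pi_0f)=f(x_0)$ and $L_0(\pi_1f)=f'(x_0)$ for all smooth $f$. The definition of $f_n$ gives

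$$|f_n(x_0)|+|f_n'(x_0)|\ge ce^{nV(r)}\qquad\text{for every }n.$$

This replaces Lemma 5.1. The polynomials constructed in Theorem 5.1 depend on $L$ only through $r$. For each $n$ we may therefore test with whichever of $\pi_0q_n$ and $\pi_1q_n$ gives the larger value of $|L_0|$.

**Remark 5.2.** For $\alpha,\beta>0$, the blow-up passes to the iterates of Algorithm 1 in [20]. Start that algorithm from zero, with fixed $\sigma_0>0$ and $0<\tau_0<1/(3\|A\|^2)$. These values are admissible for large $n$, since $\alpha/h\to0$ in Theorem 3.2. Then [20, Theorem 5.3] gives

$$\|u_h^{N+1}-u_h\|_2\le C\tau_{N+1}(1+\|u_h\|_2),$$

and the update rule gives $\tau_{N+1}^{-2}\ge2\beta N/\tau_0$. If $\beta N\to\infty$, as the first term of (1.3) requires, then $u_h^{N+1}$ has the same growth exponent as $u_h$.

## 6 Examples

We evaluate the threshold for the two exact solutions in [20, Section 6], rescaled to $(-1,1)^d$. We use exact data and $\alpha=\beta=n^{-\vartheta n}$ with fixed $\vartheta>0$, so that $\nu/n\to\vartheta/2$.

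**Example 6.1.** Let $u^\dagger$ be the characteristic function of $[-\frac35,-\frac15]\cup[\frac15,\frac35]$. Then $r=3/5$ and $\kappa_*=4/5$. Theorems 3.1 and 3.2 and Remark 5.1 give the following.

- If $\vartheta<8/5$, then $\|u_h-u^\dagger\|_2^2=O(h)$. This is the order of best approximation from $\mathcal S_h$.
- If $8/5<\vartheta<2$, then $\|u_h\|_2=\exp\big(n\Phi(\vartheta/2,3/5)+o(n)\big)$.
- If $\vartheta\ge2$, or if there is no regularization, then $\|u_h\|_2\ge1.21^n$ for all large $n$, since $e^{V(3/5)}=1.212\ldots$

**Example 6.2.** Let $u^\dagger$ be the characteristic function of the centered disk of radius $2/5$. We use the structured mesh of Section 1, whereas [20] uses an unstructured one. Here $\kappa_*=\sqrt{21}/5$. If $\vartheta<2\sqrt{21}/5$, then $\|u_h-u^\dagger\|_1=O(h)$. If $\vartheta>2\sqrt{21}/5$, the minimizers grow exponentially along a subsequence.

These statements are asymptotic for fixed $\eta$, and the constants depend on $\eta$. The parameters in the experiments of [20] are far larger than the critical ones, so there is no conflict with the results reported there.

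## 7 Conclusions

For Gaussian deblurring on uniform meshes, and under (A1) and (A2), the polynomial coupling required by (1.3) can be relaxed to $\limsup\nu/n<\sqrt{1-r^2}$, with convergence in the senses of Theorem 3.1. The constant is sharp for each exact solution. Beyond it, the minimizers grow exponentially along a subsequence.

We have not treated the critical case $\nu/n\to\sqrt{1-r^2}$ or unstructured meshes. For $d=2$, with $\nu$ comparable to $n$ and $\beta=O(\alpha)$, we obtain weak $L^2$ and strong $L^1$ convergence below the threshold. Strong $L^2$ convergence in that range is not proved here.
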